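\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Goh and Legendre--Clebsch conditions for balanced optimal controls:
a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angrisani and Rampazzo stated a higher order maximum principle for
control-affine problems with $C^1$ data, in which the optimal control is
\emph{balanced} in some coordinate directions and need not be interior to the
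control set. Two of its conclusions are false as printed. The
Legendre--Clebsch condition of step 2 lacks a term when some direction is not
balanced, and the condition of step 3 (one input, $C^2$ vector fields) has the
wrong sign. We give counterexamples, and we prove the theorem with these two
corrections under its original hypotheses. The proof is short and
self-contained. The maximum condition and the conditions of steps 2 and 3 come
from one exact formula for the end-point, integrated by parts zero, one and
two times.
\end{abstract}

\section{Introduction}

The Pontryagin Maximum Principle can be supplemented by conditions on Lie
brackets when the problem has the control-affine form
\[
(P)\qquad
\begin{cases}
\min\Psi(x(T)),\\
\displaystyle \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad u(t)\in U
   \quad\text{for a.e. }t\in[0,T],\\
x(0)=\hat x,\qquad x(T)\in\mathfrak T .
\end{cases}
\]
Let $(\bar u,\bar x)$ be optimal. The conditions of Goh \cite{Goh} and Kelley
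\cite{Kelley} ask for an adjoint path $p$, for which $\bar u$ \emph{maximizes}
the Hamiltonian, such that
\begin{equation}\label{classical}
p\cdot[g_i,g_j](\bar x)=0,\qquad p\cdot[f,g_i](\bar x)=0,\qquad
\text{and, if $m=1$,}\quad p\cdot[g_1,[f,g_1]](\bar x)\ge0 .
\end{equation}
The last two are called Legendre--Clebsch conditions of steps 2 and 3. The
classical theory treats smooth data and controls interior to $U$; see Krener
\cite{Krener}, who allows terminal constraints, and \cite[Chapter 20]{AS}.
Frankowska and Tonon \cite{FT} obtained Goh conditions on the boundary of
polytopes and of $C^2$ control sets. Impulsive and nonsmooth systems are
studied in \cite{AMR,AR0}.

Angrisani and Rampazzo \cite[Theorem 2.3]{AR} allow an arbitrary set $U$. In
place of interiority they ask that $\bar u$ be \emph{$i$-balanced}: locally in
time, one can add to $\bar u$ a fixed positive multiple, and also a fixed
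negative multiple, of the $i$-th basis vector without leaving $U$.

Our purpose is to give a simpler proof of their theorem. It cannot be proved
exactly as printed, because its items vi) and vii) are false
(Section~\ref{sec:examples}). We prove items i)--v) as they stand, item vi)
with a missing term restored, and item vii) with the classical sign, as in
\eqref{classical}. No hypothesis is added. The missing term is absent when all
directions are balanced.

The argument in \cite{AR}, the only one we know in this generality, quotes
expansions of the flow as products of exponentials and computes their
coefficients for each variation. It then uses a superposition lemma and a
set-separation theorem. To pass from finitely many instants to almost all of
them, it uses Lusin's theorem, density points, a limit for coinciding instants
and the finite intersection property. Three observations shorten this route.
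\begin{enumerate}
\item The increment of the end-point is exactly the average of the
\emph{first} variation along the segment from $\bar u$ to the perturbed
control. Each integration by parts in this formula produces one Lie bracket.
So the flow is never expanded beyond first order, and variations with disjoint
supports add up because the integral does.
\item A variation need not produce a pure bracket. The unwanted terms are time
derivatives of quantities that vanish by the conditions of lower order.
\item One sequence of variations at pairwise distinct instants approximates
all variations outside a countable set of instants. So a single separation
gives the multiplier.
\end{enumerate}
Beyond calculus, we use only Gronwall's inequality, Lebesgue's differentiation
theorem, Brouwer's fixed point theorem and separation of convex sets in finite
dimension. The proof works directly with $L^1$ controls and $C^1$ vector
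fields ($C^2$ for step 3). The expansions quoted in \cite[Section 4]{AR} are
stated for bounded controls and one more derivative.

The ingredients are classical, and our contribution is the way they are
combined. The first variation formula and identity \eqref{bracket} are
textbook facts \cite{AS,BP}. Integration by parts against the primitive of a
control variation is Goh's transformation, which is usually applied to the
second variation \cite{Goh,AS}. Cardin and Spiro \cite{CS} integrate along a
homotopy of controls to derive the first order principle. Our variations are
the usual commutator square and a Kelley-type variation, run with unequal
speeds as in \cite{AR}. The use of lower order equalities to discard terms is
also classical, see \cite{Krener}. The fixed point argument goes back to
\cite{PBGM}, and the third observation is the countable-base argument of the
Cantor--Bendixson theorem.

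Section~\ref{sec:main} contains the statement and the counterexamples.
Section~\ref{sec:var} defines the variations and states their effect on the
end-point. Section~\ref{sec:rep} proves the exact formula, from which that
effect is computed in Section~\ref{sec:exp}. Section~\ref{sec:proof} completes
the proof.

\subsection{Remarks on the notation}

\textbf{Lie brackets.} As in \cite{AR}, $[X,Y]:=DY\cdot X-DX\cdot Y$.

\smallskip\noindent
\textbf{Dynamics.} We put $F(x,u):=f(x)+\sum_{i=1}^m g_i(x)u^i$ and
$H(x,p,u):=p\cdot F(x,u)$. Covectors are rows, $\e_i$ are the canonical basis
vectors, and $g:=g_1$ when $m=1$.

\smallskip\noindent
\textbf{Cones.} Cones contain $0$, and $\R_+:=[0,+\infty[$. The polar of $C$
is $C^\perp:=\{\eta:\eta\cdot c\le0\ \ \forall c\in C\}$. A \emph{Boltyanski
approximating cone} to $\mathfrak T$ at $z$ is a set $C=L\mathcal D$ with the
following properties: $\mathcal D\subseteq\R^q$ is a convex cone,
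$L:\R^q\to\R^n$ is linear, and some continuous map $G$ from a neighbourhood of
$0$ in $\mathcal D$ into $\mathfrak T$ satisfies $G(c)=z+Lc+o(|c|)$.

\section{The main result}\label{sec:main}

In problem $(P)$ we assume that $f,g_1,\dots,g_m:\R^n\to\R^n$ and
$\Psi:\R^n\to\R$ are $C^1$. The sets $U\subseteq\R^m$ and
$\mathfrak T\subseteq\R^n$ are arbitrary. A \emph{process} $(u,x)$ consists of
a control $u\in L^1([0,T],U)$ and its trajectory on $[0,T]$ starting from
$\hat x$. It is \emph{feasible} if $x(T)\in\mathfrak T$. The next two
definitions are those of \cite{AR}.

\begin{definition}
A feasible process $(\bar u,\bar x)$ is a \emph{local weak minimizer} if
$\Psi(\bar x(T))\le\Psi(x(T))$ for every feasible process $(u,x)$ with
$\|u-\bar u\|_{L^1}$ small enough.
\end{definition}

\begin{definition}
A control $u$ is \emph{$i$-balanced at $t\in\,]0,T[$} if, for some
$\delta,\alpha^i,\beta^i>0$,
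\[
u(s)+\alpha^i\e_i\in U\quad\text{and}\quad u(s)-\beta^i\e_i\in U
\qquad\text{for a.e. }s\in\,]t-\delta,t[ .
\]
It is \emph{$i$-balanced a.e.} if this holds at almost every $t$, with
constants that may depend on $t$.
\end{definition}

\begin{theorem}[Higher order maximum principle, corrected]\label{main}
Let $(\bar u,\bar x)$ be a local weak minimizer of $(P)$, let $C$ be a
Boltyanski approximating cone to $\mathfrak T$ at $\bar x(T)$, and let
\[
B:=\{i\in\{1,\dots,m\}:\ \bar u\text{ is $i$-balanced a.e.}\}.
\]
Then there are $p\in AC([0,T],(\R^n)^*)$ and $\lambda\ge0$ with all the
following properties.
\begin{itemize}
\item[\bf i)] {\sc (Non-triviality)} $(p,\lambda)\ne(0,0)$.
\item[\bf ii)] {\sc (Adjoint equation)}
$\dot p=-\partial_xH(\bar x,p,\bar u)$ almost everywhere.
\item[\bf iii)] {\sc (Non-transversality)}
$p(T)\in-\lambda D\Psi(\bar x(T))-C^\perp$.
\item[\bf iv)] {\sc (Maximum condition)}
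$H(\bar x(t),p(t),\bar u(t))=\max_{a\in U}H(\bar x(t),p(t),a)$ for a.e.\ $t$.
\item[\bf v)] {\sc (Goh condition)} If $i,j\in B$, then
$p(t)\cdot[g_i,g_j](\bar x(t))=0$ for all $t\in[0,T]$.
\item[\bf vi)] {\sc (Legendre--Clebsch condition of step 2)} If $i\in B$, then
\begin{equation}\label{LC2}
p(t)\cdot[f,g_i](\bar x(t))
+\sum_{j\notin B}\bar u^j(t)\,p(t)\cdot[g_j,g_i](\bar x(t))=0
\qquad\text{for a.e. }t.
\end{equation}
If the sum vanishes a.e., in particular if $B=\{1,\dots,m\}$, then
\begin{equation}\label{LC2pure}
p(t)\cdot[f,g_i](\bar x(t))=0\qquad\text{for all }t\in[0,T].
\end{equation}
\item[\bf vii)] {\sc (Legendre--Clebsch condition of step 3)} If $m=1$,
$B=\{1\}$, and $f,g$ are $C^2$ near $\bar x([0,T])$, then
\begin{equation}\label{LC3}
p(t)\cdot[g,[f,g]](\bar x(t))\ge0\qquad\text{for all }t\in[0,T].
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Theorem 2.3 of \cite{AR} differs in two places. It asserts \eqref{LC2pure} for
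every $i\in B$, and it has $\le$ in \eqref{LC3}. We shall derive \eqref{LC2}
from ii), iv) and v) alone. Hence a multiplier with these three properties
satisfies \eqref{LC2pure} \emph{if and only if} the sum in \eqref{LC2}
vanishes a.e. The sum does vanish in both situations of
\cite[Example 2.5]{AR}, where every unbalanced component of the control is
zero.
\end{remark}

\subsection{Two worked out counterexamples}\label{sec:examples}

In both examples $n=2$, $T=1$, $\hat x=0$, $\Psi(x)=x_2$ and
$\mathfrak T=C=\R^2$. In both, $\bar x\equiv0$ and
$\partial_xF(\bar x,\bar u)\equiv0$. Thus i)--iii) force
$p\equiv(0,-\lambda)$ with $\lambda>0$.

\begin{example}[The sum in \eqref{LC2} is needed]
Let $U=[-1,1]\times\{1\}$, $f=(0,x_1)$, $g_1=(1,0)$ and $g_2=(0,-x_1)$. Every
process has $\dot x_2=x_1(1-u^2)=0$. So $\bar u\equiv(0,1)$ is optimal, and it
is $1$-balanced at every $t$. But $[f,g_1]=(0,-1)$, so
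$p\cdot[f,g_1]=\lambda\ne0$. This contradicts item vi) of
\cite[Theorem 2.3]{AR}.
\end{example}

\begin{example}[The sign in \eqref{LC3} cannot be reversed]
Let $U=[-1,1]$, $f=(0,(x_1)^2)$ and $g=(1,0)$. The cost is
$\int_0^1(x_1)^2dt$. So $\bar u\equiv0$ is optimal, and it is $1$-balanced at
every $t$. Here $[f,g]=(0,-2x_1)$ and $[g,[f,g]]=(0,-2)$, so
$p\cdot[g,[f,g]]=2\lambda>0$. This contradicts item vii) of
\cite[Theorem 2.3]{AR}. Reversing the sign convention for Lie brackets would
not change this double bracket.
\end{example}

\section{Variations}\label{sec:var}

We may assume that $f,g_1,\dots,g_m$ have compact support, and that in case
vii) they are $C^2$ on $\R^n$. To see this, multiply them by a smooth cut-off
function equal to $1$ near $\bar x([0,T])$. By estimate \eqref{gronwall} below,
applied to the truncated system, controls that are $L^1$-close to $\bar u$
keep their trajectories.

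Now every $u\in L^1([0,T],\R^m)$, whether or not it takes values in $U$, has a
trajectory $x_u$ on $[0,T]$ with $x_u(0)=\hat x$. Define the matrices
$A_u,M_u$ by
\[
A_u:=\partial_xF(x_u,u),\qquad \dot M_u=-M_uA_u,\qquad M_u(T)=I .
\]
For a continuous vector field $Y$ let
\[
\tr Y_u(s):=M_u(s)\,Y(x_u(s)),\qquad \tr Y:=\tr Y_{\bar u}.
\]
This is the vector $Y(x_u(s))$ carried to time $T$ by the linearized flow. If
$Y$ is $C^1$, then $\tr Y_u$ is absolutely continuous with derivative
$M_u(DY\cdot F-A_uY)$. In other words,
\begin{equation}\label{bracket}
\tr Y_u'=\tr{[f,Y]}_u+\sum_{j=1}^m u^j\,\tr{[g_j,Y]}_u .
\end{equation}
The coefficients on the right are continuous. So the derivative exists, and
\eqref{bracket} holds, at every Lebesgue point of $u$.

\subsection{Variation builders}

An integral without limits is taken over $[-1,0]$.

\begin{definition}
A \emph{builder at $t$} is a step function $\gamma:[-1,0]\to\R^m$ with
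$\int\gamma=0$ such that, for each value $b$ of $\gamma$, one has
$\bar u(s)+b\in U$ for a.e.\ $s$ in a left neighbourhood of $t$. Its first two
primitives are denoted by
\[
\Gamma(\sigma):=\int_{-1}^\sigma\gamma,\qquad
\Lambda(\sigma):=\int_{-1}^\sigma\Gamma .
\]
\end{definition}

Thus $\Gamma$ is a closed polygonal path. We need two such paths. In each of
them, $r>0$ is chosen so that the total travel time is $1$.

\smallskip\noindent
\textbf{The square.} Let $\bar u$ be $i$- and $j$-balanced at $t$, with
$i\ne j$. Let $\Gamma$ run through
$0\to r\e_i\to r(\e_i+\e_j)\to r\e_j\to0$ with velocities
$\alpha^i\e_i,\ \alpha^j\e_j,\ -\beta^i\e_i,\ -\beta^j\e_j$. Then
\begin{equation}\label{square}
\int\Gamma^i\gamma^j=r^2,\qquad\int\Gamma^j\gamma^i=-r^2 .
\end{equation}

\noindent
\textbf{The zigzag.} Let $m=1$ and let $\bar u$ be $1$-balanced at $t$. Let
$\Gamma$ run through $0\to r\to0\to-r\to0$ with velocities
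$\alpha^1,-\beta^1,-\beta^1,\alpha^1$. Its graph consists of two triangles
with base $1/2$ and heights $r$ and $-r$. So $\int\Gamma=0$, while
$\int|\Gamma|^2>0$.

\subsection{Control variations}

\begin{definition}\label{defvar}
Let $t\in\,]0,T[$ be a Lebesgue point of $\bar u$. A \emph{variation at $t$}
consists of an \emph{order} $d$, a \emph{vector} $v\in\R^n$, and maps
$w_h:[0,T]\to\R^m$ defined for small $h\ge0$. Here $w_0=0$, each $w_h$
vanishes outside $[t-h,t]$, and one of the following holds.
\begin{itemize}
\item $d=1$. For some $a\in U$, $w_h=a-\bar u$ on $[t-h,t]$, and
\begin{equation}\label{v1}
v=\sum_i\big(a^i-\bar u^i(t)\big)\tr{g_i}(t).
\end{equation}
\item $d=2$. For some builder $\gamma$ at $t$,
$w_h(t+h\sigma)=\gamma(\sigma)$ for $\sigma\in[-1,0]$, and
\begin{equation}\label{v2}
v=-\sum_i\Big(\int\Gamma^i\Big)\tr{g_i}'(t)
+\frac12\sum_{i,j}\Big(\int\Gamma^i\gamma^j\Big)\tr{[g_i,g_j]}(t).
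\end{equation}
\item $d=3$, allowed only if $m=1$ and $f,g$ are $C^2$. The maps $w_h$ are as
for $d=2$, the builder satisfies $\int\Gamma=0$, and
\begin{equation}\label{v3}
v=\Big(\int\Lambda\Big)\tr{[f,g]}'(t)
-\frac12\Big(\int|\Gamma|^2\Big)\tr{[g,[f,g]]}(t).
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}\label{expansion}
Let $(d_k,v_k,w^{(k)})$, $k=1,\dots,N$, be variations at pairwise distinct
instants $t_k$. For small $\eps\in\R_+^N$ put
\[
u_\eps:=\bar u+\sum_{k=1}^N w^{(k)}_{h_k},\qquad h_k:=\eps_k^{1/d_k}.
\]
Then $u_\eps$ takes values in $U$ a.e., the map $\eps\mapsto u_\eps$ is
continuous into $L^1$, and
\begin{equation}\label{exp}
x_{u_\eps}(T)=\bar x(T)+\sum_{k=1}^N\eps_kv_k+o(|\eps|).
\end{equation}
\end{theorem}

\section{Representation of solutions}\label{sec:rep}

The following lemma is all we need about the dependence of trajectories on
controls.

\begin{lemma}\label{rep}
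The maps $u\mapsto x_u$ and $u\mapsto\tr Y_u$, for any continuous $Y$, are
continuous from $L^1$ to $C^0$. For every $w\in L^1([0,T],\R^m)$,
\begin{equation}\label{exact}
x_{\bar u+w}(T)-\bar x(T)
=\int_0^1\!\!\int_0^T\sum_{i=1}^m
w^i(s)\,\tr{g_i}_{\bar u+\theta w}(s)\,ds\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
The vector fields and their first derivatives are bounded and uniformly
continuous. By Gronwall's inequality there is a constant $\kappa$, depending
only on the vector fields, such that
\begin{equation}\label{gronwall}
\|x_{\tilde u}-x_u\|_{C^0}\le
\kappa\,e^{\kappa(T+\|u\|_{L^1})}\,\|\tilde u-u\|_{L^1}.
\end{equation}
So $\tilde u\to u$ in $L^1$ implies $A_{\tilde u}\to A_u$ in $L^1$. By
Gronwall's inequality again, $M_{\tilde u}\to M_u$ uniformly. This proves the
first claim.

Fix $u,w$ and let $y:=x_{u+\tau w}-x_u$. By \eqref{gronwall}, $y=O(\tau)$
uniformly as $\tau\to0$. We have
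\[
(M_uy)'=M_u\big\{F(x_u+y,u)-F(x_u,u)-A_uy\big\}
+\tau\sum_iw^iM_u\,g_i(x_u+y).
\]
The term in braces is bounded by $(1+|u(s)|)\,o(\tau)$, uniformly in $s$.
Integrate over $[0,T]$, using $y(0)=0$ and $M_u(T)=I$, and divide by $\tau$:
\[
\frac{d}{d\tau}\Big|_{\tau=0}x_{u+\tau w}(T)=\int_0^T\sum_iw^i\tr{g_i}_u\,ds .
\]
The right side is continuous in $u$. Taking $u=\bar u+\theta w$ and
integrating in $\theta$ gives \eqref{exact}.
\end{proof}

The intermediate controls $\bar u+\theta w$ may leave $U$. This is harmless,
since optimality is never tested against them.

\section{Proof of Theorem \ref{expansion}}\label{sec:exp}

For small $\eps$ the intervals $[t_k-h_k,t_k]$ are disjoint, so $u_\eps$ takes
values in $U$ a.e. Each map $h\mapsto w_h$ is continuous into $L^1$, because
$w_h$ is given by fixed integrable functions on finitely many intervals whose
ends move continuously with $h$.

Apply \eqref{exact} with $w=u_\eps-\bar u$, and write
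$u:=\bar u+\theta(u_\eps-\bar u)$. The integral in $s$ splits into one term
for each $k$ with $\eps_k>0$. Fix such a $k$ and drop it from the notation.
After the substitution $s=t+h\sigma$, its term is
\[
J:=h\int_0^1\!\!\int\sum_iw_h^i(t+h\sigma)\,\tr{g_i}_u(t+h\sigma)
\,d\sigma\,d\theta .
\]
It suffices to show that $J/h^d\to v$ as the whole vector $\eps$ tends to $0$.

All limits below are taken as $\eps\to0$ and are uniform in $\theta\in[0,1]$.
By Lemma~\ref{rep}, and because $t$ is a Lebesgue point, for every continuous
$Y$ we have
\begin{equation}\label{lim0}
\tr Y_u(t+h\sigma)\to\tr Y(t)\ \text{ uniformly in }\sigma,\qquad
\bar u(t+h\sigma)\to\bar u(t)\ \text{ in }L^1(d\sigma).
\end{equation}

\paragraph{Order 1.} Here $w_h=a-\bar u$ on $[t-h,t]$. By \eqref{lim0}, $J/h$
tends to the vector \eqref{v1}.

\paragraph{Order 2.} Here
$u(t+h\sigma)=\bar u(t+h\sigma)+\theta\gamma(\sigma)$. So \eqref{bracket} and
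\eqref{lim0} give, for every $C^1$ vector field $Y$,
\begin{equation}\label{lim1}
\tr Y_u'(t+h\sigma)\to\tr Y'(t)
+\theta\sum_j\gamma^j(\sigma)\tr{[g_j,Y]}(t)\qquad\text{in }L^1(d\sigma).
\end{equation}
Since $\Gamma(-1)=\Gamma(0)=0$, integration by parts in $\sigma$ yields
\begin{equation}\label{parts}
J=-h^2\int_0^1\!\!\int\sum_i\Gamma^i(\sigma)\,\tr{g_i}_u'(t+h\sigma)
\,d\sigma\,d\theta .
\end{equation}
Use \eqref{lim1} with $Y=g_i$. As $\int_0^1\theta\,d\theta=\frac12$ and
$[g_j,g_i]=-[g_i,g_j]$, the quotient $J/h^2$ tends to the vector \eqref{v2}.

\paragraph{Order 3.} Formulas \eqref{lim1} and \eqref{parts} still hold. Since
$m=1$ and $[g,g]=0$, identity \eqref{bracket} gives $\tr g_u'=\tr{[f,g]}_u$.
The field $[f,g]$ is $C^1$ and $\Lambda(-1)=\Lambda(0)=0$. So we can integrate
\eqref{parts} by parts once more:
\[
J=h^3\int_0^1\!\!\int\Lambda(\sigma)\,\tr{[f,g]}_u'(t+h\sigma)
\,d\sigma\,d\theta .
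\]
Use \eqref{lim1} with $Y=[f,g]$. As $\int\Lambda\gamma=-\int|\Gamma|^2$, the
quotient $J/h^3$ tends to the vector \eqref{v3}. \qed

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Local set separation}

Write $\psi:=D\Psi(\bar x(T))$.

\begin{lemma}\label{sep}
Let $v_1,v_2,\dots$ be the vectors of a sequence of variations at pairwise
distinct instants. Then there are $\eta\in C^\perp$ and $\lambda\ge0$, not
both zero, such that $\xi:=-\lambda\psi-\eta$ satisfies $\xi\cdot v_k\le0$ for
all $k$.
\end{lemma}

\begin{proof}
Let $\mathcal D,L,G$ be as in the definition of $C$. For each $N$ consider the
convex cone $Q_N:=\R_+^N\times\mathcal D\times\R_+$. With $u_\eps$ built from
the first $N$ variations, define for small $z=(\eps,c,\rho)\in Q_N$
\[
\Phi_N(z):=\Big(x_{u_\eps}(T)-G(c),\ \
\Psi(x_{u_\eps}(T))-\Psi(\bar x(T))+\rho\Big)\in\R^n\times\R .
\]
By Theorem~\ref{expansion} and Lemma~\ref{rep}, $\Phi_N$ is continuous and
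$\Phi_N(z)=\mathcal L_Nz+o(|z|)$, where
\[
\mathcal L_Nz:=\Big(\sum_{k\le N}\eps_kv_k-Lc,\ \
\sum_{k\le N}\eps_k\,\psi\cdot v_k+\rho\Big).
\]
The convex cones $\mathcal L_NQ_N$ increase with $N$, so their union $K$ is a
convex cone.

Suppose that $K=\R^{n+1}$. Then there are $N$ and $z_l^\pm\in Q_N$ with
$\mathcal L_Nz_l^\pm=\pm\e_l$ for $l=1,\dots,n+1$. For $y\in\R^{n+1}$ put
\[
z(y):=\sum_l\big(\max\{y_l,0\}\,z_l^++\max\{-y_l,0\}\,z_l^-\big)\in Q_N .
\]
The map $\phi(y):=\Phi_N(z(y))$ is continuous near $0$, and
$\phi(y)=y+o(|y|)$. Hence, for every small $\delta>0$, the map
$y\mapsto y-\phi(y)+(0,-\delta)$ sends the ball $\{|y|\le2\delta\}$ into
itself. By Brouwer's theorem it has a fixed point $y$, and there
$\phi(y)=(0,-\delta)$. With $z(y)=(\eps,c,\rho)$, this gives
\[
x_{u_\eps}(T)=G(c)\in\mathfrak T,\qquad
\Psi(x_{u_\eps}(T))\le\Psi(\bar x(T))-\delta .
\]
Since $u_\eps\to\bar u$ in $L^1$ as $\delta\to0$, this contradicts local
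minimality.

So $K\ne\R^{n+1}$. A convex cone in $\R^{n+1}$ other than the whole space lies
in a closed half-space whose boundary contains $0$. Thus some covector
$(\eta,\lambda)\neq0$ is nonnegative on $K$. The cone $K$ contains $(0,1)$,
the set $(-C)\times\{0\}$, and every $(v_k,\psi\cdot v_k)$. These give, in
turn, $\lambda\ge0$, $\eta\in C^\perp$ and $\xi\cdot v_k\le0$.
\end{proof}

\subsection{Infinitely many variations}

Let $V(t)\subseteq\R^n$ be the set of vectors of all variations at $t$. It is
empty if $t$ is not a Lebesgue point. Consider the countably many open balls
of $\R^n$ with rational centre and radius. Call such a ball \emph{rich} if it
meets $V(t)$ for infinitely many $t$, and \emph{poor} otherwise. (Every ball
containing $0$ is rich, as one sees by taking $a=\bar u(t)$ in \eqref{v1}.)

List the rich balls as $O_1,O_2,\dots$. Choose inductively
$t_k\notin\{t_1,\dots,t_{k-1}\}$ and $v_k\in V(t_k)\cap O_k$. Let
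$\eta,\lambda,\xi$ be given by Lemma~\ref{sep} for this sequence.

The set $Z$ of instants $t$ for which $V(t)$ meets a poor ball is a countable
union of finite sets. If $t\notin Z$ and $v\in V(t)$, then every rational ball
containing $v$ is rich, and so contains some $v_k$. Thus $v$ lies in the
closure of $\{v_1,v_2,\dots\}$. We conclude that
\begin{equation}\label{all}
\xi\cdot v\le0\qquad
\text{for all $v\in V(t)$ and all $t$ outside the countable set $Z$.}
\end{equation}

\subsection{The necessary conditions}

Put $p(t):=\xi M_{\bar u}(t)$. Then
$\xi\cdot\tr Y(t)=p(t)\cdot Y(\bar x(t))$ for every $Y$.

\paragraph{Proof of i)--iv).} Item ii) follows from the equation for
$M_{\bar u}$, and iii) from $p(T)=\xi=-\lambda\psi-\eta$. If $\lambda=0$, then
$p(T)=-\eta\ne0$, which proves i). Item iv) is \eqref{all} applied to the
vectors \eqref{v1}.

\paragraph{Proof of v).} Let $i\in B$, and let $\bar u$ be $i$-balanced at
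$t$. For a.e.\ $s$ in a left neighbourhood of $t$ we may test iv) with
$\bar u(s)+\alpha^i\e_i$ and with $\bar u(s)-\beta^i\e_i$. This gives
$\xi\cdot\tr{g_i}(s)=0$, and then $\xi\cdot\tr{g_i}(t)=0$ by continuity. Such
instants $t$ are dense, so $\xi\cdot\tr{g_i}\equiv0$ on $[0,T]$. Therefore
\begin{equation}\label{zero}
\xi\cdot\tr{g_i}'(t)=0\qquad
\text{for all $i\in B$ and all Lebesgue points $t$ of $\bar u$.}
\end{equation}
Now let $i,j\in B$ with $i\ne j$. At almost every $t$ the square defines a
variation of order 2. By \eqref{v2}, \eqref{square}, \eqref{zero} and
\eqref{all}, its vector satisfies
\[
r^2\,\xi\cdot\tr{[g_i,g_j]}(t)=\xi\cdot v\le0\qquad\text{for a.e. }t.
\]
Exchanging $i$ and $j$ gives the opposite inequality. So
$\xi\cdot\tr{[g_i,g_j]}$ vanishes almost everywhere, and by continuity
everywhere.

\paragraph{Proof of vi).} Expand \eqref{zero} by means of \eqref{bracket}. The
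terms with $j\in B$ vanish by v), and what remains is \eqref{LC2}. If the sum
in \eqref{LC2} vanishes a.e., then \eqref{LC2pure} follows by continuity.

\paragraph{Proof of vii).} By vi), $\xi\cdot\tr{[f,g]}\equiv0$. Hence $\xi$
annihilates the first term of \eqref{v3}. At almost every $t$ the zigzag
defines a variation of order 3, and \eqref{all} gives
\[
-\frac12\Big(\int|\Gamma|^2\Big)\,\xi\cdot\tr{[g,[f,g]]}(t)\le0
\qquad\text{for a.e. }t.
\]
So \eqref{LC3} holds almost everywhere, and by continuity everywhere. This
completes the proof of Theorem~\ref{main}. \qed

\begin{remark}[Controls balanced on a subinterval]
The covector $\xi$ in \eqref{all} was chosen without reference to $B$, and the
proofs of v)--vii) are local in time. Hence the same pair $(p,\lambda)$
satisfies v)--vii) on every open interval $I\subseteq[0,T]$, with $B$ replaced
by the set of indices $i$ such that $\bar u$ is $i$-balanced at almost every
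point of $I$. Item vii) still requires $m=1$ and $f,g$ of class $C^2$ near
$\bar x([0,T])$. A localization of this kind is suggested for interior controls
in \cite{AR0}.
\end{remark}

\end{document}
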